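# The Price of Modularity in Predictive Time Series Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictive classifier is called *modular* if the credit of each predictor is computed without reference to the other predictors and the highest credit wins. We determine how well such classifiers can perform when no predictor is exact. We consider bounded time series, and guarantees whose sample size does not depend on the source or on the number of lags. Let the misfit of a predictor be its root mean square distance from the conditional mean, in a given norm on $\mathbb R^d$. We prove that the best approximation factor of a modular rule is exactly the Banach–Mazur distance from that norm to Euclidean space. The Gaussian credit function attains this factor, which can be as large as $\sqrt d$. A rule that compares predictors in pairs attains factor 3 in every norm. For $p$-th power misfit of scalar series, $p\ne2$, no finite modular factor exists, and we find the optimal exponent that replaces it. For independent observations on a large alphabet of $M$ letters, no score function selects a distribution within a constant factor in total variation from $M^{1-\delta}$ observations, for any fixed $\delta>0$.

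## 1 Introduction

A time series $y_1,y_2,\dots$ is observed, and $K$ predictors are available, each trained beforehand on data from one source. The task is to name the active source. In practice no predictor is exact, so one looks for the predictor closest to the mechanism that generates the data.

The meaning of "closest" depends on the application. If $y_t$ is a vector of sensor readings and a fault may appear in any one channel, the maximum norm is natural. If the predictors are language models, total variation is natural.

Kehagias & Petridis (1997) treat this task with a predictive modular neural network (PREMONN). Each predictor accumulates credit from its own errors, and a decision module selects the largest credit. They prove convergence for several credit functions. In their Section 8.3 they argue informally that poor predictors do no harm provided they are well separated. This raises a question about the whole architecture. *How much separation is needed, and which credit function needs the least?*

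In statistics, robust selection is usually achieved by testing the candidates in pairs (Yatracos, 1985; Devroye & Lugosi, 2001; Birgé, 2006; Baraud et al., 2017). For total variation this gives a candidate within factor 3 of the best, from a sample whose size does not depend on the domain. The factor is optimal when one of the candidates must be returned (Bousquet et al., 2019), and recent work addresses running time (Kale et al., 2026).

Particular scores are known to lack such a guarantee. The closest result to ours is that of Aiyer et al. (2026), who prove that the log-likelihood score achieves no constant factor in total variation. It is also known that distances between distributions are hard to *estimate* (Valiant & Valiant, 2011), and Błasiok et al. (2023) find a quadratic barrier to estimating distance from calibration. Hardness of estimation does not settle our question, because a score may rank predictors correctly without estimating their misfit. Squared error does so in the Euclidean case.

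We prove lower bounds against *all* credit functions. A credit may use the entire record and the entire description of its own predictor, with unlimited computation. The main result is that, for root mean square misfit, the Gaussian credit of PREMONN is exactly optimal in this class. Its loss is a classical geometric invariant of the norm.

Section 2 defines modular rules. Section 3 gives the main theorem and Section 4 treats other powers of the error. Section 5 deals with modules that predict probability distributions. Section 6 describes a nonmodular decision module that avoids the loss, and Section 7 discusses the scope of the results. Proofs are collected in the Appendix.

## 2 Modular Time Series Classification

The *record* is $y=(y_{1-N},\dots,y_n)$, with $y_t\in\mathbb R^d$. A *module* is a function $f$ of $N$ lags, and its prediction is $f_t=f(y_{t-1},\dots,y_{t-N})$. The bank consists of modules $f^1,\dots,f^K$. Outside Section 5 we make one standing assumption.

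**A1** All observations $y_t$ and predictions $f^k_t$ lie in $[-2,2]^d$.

Let $g_t=E(y_t\mid y_{t-1},y_{t-2},\dots)$. Fix a norm $\|\cdot\|$ and $1\le p<\infty$. The *misfit* of a module, and the least misfit in the bank, are
$$D_p(f)\doteq\Big(\frac1n\sum_{t=1}^n\|f_t-g_t\|^p\Big)^{1/p},\qquad D_p^*\doteq\min_kD_p(f^k).$$

A decision rule selects a member $\hat f$ of the bank. The rule is **modular** if it selects the index $k$ that maximizes a credit
$$S_k(f^k,y,\omega),\tag{1}$$
with ties going to the smaller index. Here $\omega$ is an independent random seed shared by all modules. The functions $S_k$ are arbitrary, subject to measurability of the decision. Their values may lie in any totally ordered set, which may depend on $(y,\omega)$.

Dividing all credits by their sum does not change the winner. So (1) covers the Bayesian, multiplicative and first additive credit functions of Kehagias & Petridis. It also covers penalized likelihood, every scoring rule, and every minimum distance method whose distance does not depend on the bank. The **Gaussian credit** associated with a Euclidean norm $|\cdot|$ is $\exp(-\frac12\sum_t|y_t-f_t^k|^2)$.

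Modularity also follows from a natural requirement. Suppose that a rule acts on finite sets of modules, and that removing unselected modules never changes its selection. The module selected from a triple then beats both others in pairs. Hence pairwise selection is transitive, and the rule always selects the maximum of a total order (compare Arrow, 1959). Such a rule is modular.

We say that an upper bound on the misfit of $\hat f$ holds **uniformly** if, for every $K$ and $\eta>0$, there is an $n_0$ with the following property. For all $n\ge n_0$, all $N$, all sources and all banks of $K$ modules, the bound holds up to an additive error $\eta$, with probability at least $1-\eta$. A rule has **factor** $C\ge1$ if
$$D_p(\hat f)\le C\,D_p^*$$
holds uniformly. Such a rule identifies the best module whenever every other misfit exceeds $CD_p^*$ by a fixed margin.

Our lower bounds use only simple problems. A **test problem of order $N$** consists of two modules with $N$ lags and a stationary ergodic Markov source of order $N$ that takes finitely many values.

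## 3 Point Prediction Modules

The Banach–Mazur distance from $\|\cdot\|$ to Euclidean space is
$$\beta\doteq\min\{c:\ |x|\le\|x\|\le c|x|\text{ for all }x,\text{ for some Euclidean norm }|\cdot|\}.\tag2$$
It equals 1 only for Euclidean norms. For the $\ell_q$ norm it equals $d^{|1/q-1/2|}$ (Tomczak-Jaegermann, 1989).

**Theorem 1** *Assume **A1** and let $p=2$.*

*(a) The Gaussian credit associated with a Euclidean norm attaining (2) has factor $\beta$.*

*(b) Let $1\le C<\beta$ and $0<\delta<1/2$. There are $\eta>0$ and $n_0$ such that, whenever $n_0\le n\le2^{(1-\delta)N}$, every modular rule has a test problem of order $N$ on which*
$$Prob\big(D_2(\hat f)>C\,D_2^*+\eta\big)\ge\tfrac12-\delta.$$

*In particular, the smallest factor of a modular rule is exactly $\beta$.*

Thus, as far as the factor is concerned, the design of a credit function reduces to the choice of one covariance matrix. If the separation is below $\beta$, every modular rule can be reduced to essentially tossing a coin between two modules. This remains so for records exponentially long in the number of lags. For the maximum norm the required separation is $\sqrt d$.

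The proof starts from two families of errors that have equal second moment matrices but different sizes in $\|\cdot\|$. It builds them into two random modules. Given the record and some auxiliary information, these modules are identically distributed and only weakly dependent, so no ordering can favor the better one by much.

## 4 Other Powers of the Error

One might hope to control $p$-th power misfit with a credit function adapted to $p$. This is impossible even for scalar series.

**Theorem 2** *Assume **A1** and*

**B1** *$d=1$, the norm is the absolute value, and $p\ne2$.*

*Put $\gamma\doteq\min(p/2,\,2/p)$.*

*(a) For the Gaussian credit, $D_p(\hat f)\le4(D_p^*)^\gamma$ holds uniformly.*

*(b) For $0<\delta<1/2$ there is $c>0$ with the following property. For each $0<\varepsilon<c$ there is $n_0$ such that, whenever $n_0\le n\le2^{N/3}$, every modular rule has a test problem of order $N$ on which*
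$$Prob\big(D_p^*\le\varepsilon\ \text{ and }\ D_p(\hat f)\ge c\,\varepsilon^\gamma\big)\ge\tfrac12-\delta.$$

The Gaussian credit therefore has the optimal exponent for every $p$. By restriction to a coordinate axis, in any norm a modular rule with a finite factor exists if and only if $p=2$.

## 5 Probabilistic Prediction Modules

In this section $y_t$ lies in an alphabet of $M$ letters. The prediction $f_t$ is a probability vector, and $g_t$ is the conditional law of $y_t$. The misfit is $D(f)\doteq\frac1n\sum_tTV(f_t,g_t)$, where $TV$ denotes total variation distance, and $D^*$ is its minimum over the bank.

### 5.1 Independent Observations

**Theorem 3** *Assume that*

**C1** *the observations are independent with common law $Q$;*

**C2** *the bank consists of two fixed distributions $P^1,P^2$, so that $D(P^k)=TV(P^k,Q)$.*

*Let $0<\delta<1/2$.*

*(a) For every $C\ge1$ there is $\eta>0$ such that, for all large $M$, all $n\le M^{1-\delta}$ and every modular rule, some $Q,P^1,P^2$ give*
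$$Prob\big(D(\hat f)>C\,D^*+\eta\big)\ge\tfrac12-\delta.$$

*(b) There is $c>0$ such that, for each $0<\varepsilon<c$, all large $M$, all $n\le M^{1/3}$ and every modular rule, some $Q,P^1,P^2$ give $D^*\le\varepsilon$ and*
$$Prob\big(D(\hat f)\ge c\sqrt\varepsilon\big)\ge\tfrac12-\delta.$$

In the terminology of Aiyer et al. (2026), total variation on an infinite domain is not weakly evaluable by *any* score function.

The range in (a) is nearly optimal. With a number of observations of order $M/\eta^2$, the empirical law is within $\eta$ of $Q$, and distance from it gives a modular rule with ratio 1. By contrast, the pairwise Scheffé test attains factor 3 with order $1/\eta^2$ observations.

The square root in (b) is also optimal at fixed confidence. Suppose that $TV(Q,P^1)\le\varepsilon$ and $TV(P^1,P^2)\ge\Delta$. By the Bhattacharyya bound, maximum likelihood on the first $m$ observations errs with probability at most $m\varepsilon+(1-\Delta^2)^{m/2}$. For $m=\lfloor\delta/\varepsilon\rfloor$ and $\varepsilon\le\delta$, this is at most $2\delta$ once $\Delta$ is a large enough multiple of $\sqrt\varepsilon$.

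### 5.2 Dependent Observations

If the failure probability is required to tend to zero, the size of the alphabet enters the bound.

**Theorem 4** *Fix $M\ge4$.*

*(a) Put $\tilde f_t(i)\doteq\frac12(f_t(i)+1/M)$ and use the credit*
$$\frac12\sum_{t=1}^n\Big(\ln\tilde f_t(y_t)+\frac1M\sum_{i=1}^M\ln\tilde f_t(i)\Big).$$
*Then $D(\hat f)\le D^*+\sqrt{2D^*\ln(M+1)}$ holds uniformly.*

*(b) Let $0<\varepsilon\le1/\log_2M$. There is $n_0$ such that, whenever $n_0\le n\le2^{N/3}$, every modular rule has a test problem of order $N$ on which*
$$Prob\Big(D^*\le\varepsilon\ \text{ and }\ D(\hat f)\ge\tfrac1{25}\sqrt{\varepsilon\log_2M}\Big)\ge\frac\varepsilon5 .$$

So, for small $\Delta$, a modular rule can uniformly reject modules of misfit $\Delta$ exactly when the best misfit is at most of order $\Delta^2/\log M$.

## 6 A Pairwise Decision Module

The losses above are caused by modularity, and not by a lack of information in the record. To show this we adapt the minimum distance method of Devroye & Lugosi (2001) and Mahalanabis & Štefankovič (2008). The adaptation is routine.

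Choose an odd measurable map $j:\mathbb R^d\to\mathbb R^d$ such that, for $x\neq0$, $\langle j(x),x\rangle=\|x\|^p$ and $j(x)$ has dual norm $\|x\|^{p-1}$. Define
$$D_{kl}\doteq\Big(\frac1n\sum_t\|f^k_t-f^l_t\|^p\Big)^{1/p},\qquad R_{kl}\doteq\frac{\sum_t\langle j(f_t^k-f_t^l),\,f_t^k-y_t\rangle}{n\,D_{kl}^{\,p-1}},$$
with the convention that $R_{kl}=0$ when $D_{kl}<n^{-1/(4p)}$.

**Theorem 5** *Assume **A1**. For every norm and every $p$, the rule that minimizes $\max_lR_{kl}$ over $k$ has factor 3.*

This rule uses the same prediction modules as before and needs only running sums. It compares the modules at each time step, before anything is accumulated.

## 7 Scope of the Results

### 7.1 Length of the Record

The lower bounds concern uniform guarantees. They do not exclude convergence for a fixed source as $n\to\infty$. The sources built for Theorem 1 have a conditional mean given by a table of $2^N$ entries. When $n\gg2^N$, a credit function designed for these sources can estimate the table and compute the misfit directly. So the obstruction lasts almost until the source can be learned without any modules.

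### 7.2 Decisions Other Than a Maximum

Suppose that the decision is an arbitrary function of the record, the second module, and a message with at most $m$ values computed from the record and the first module. Theorems 1(b), 2(b) and 3 hold for these rules too, with constants depending on $m$. This is included in Lemma 1 below.

The counting credit and the thresholded recursion of Kehagias & Petridis (their Sections 5.3 and 8.2) let the modules interact at every step. They are not of the form (1), and we make no claim about them.

## 8 Conclusions

For uniform guarantees on bounded series we have established the following.

1. Under root mean square misfit, the optimal modular factor is the Banach–Mazur distance to Euclidean space.
2. Under any other finite power $p\ge1$, no modular rule has a finite factor.
3. The Gaussian credit attains the optimal factor in the first case and, for scalar series, the optimal exponent in the second.
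4. A constant factor in total variation, with a sample size independent of the domain, cannot be obtained by scoring the candidates separately.

Two questions remain open.

1. **Known noise.** Our lower bounds let the noise law vary with the past. If the noise is known to be additive and Gaussian, a credit function can attempt deconvolution, and the record length needed to beat $\beta$ is not determined here.
2. **Limited interaction.** Section 7.2 excludes messages of bounded size. The least communication between modules that gives factor 3 at a prescribed additive error is not determined here.

## A Appendix

We first prove three lemmas, then the lower bounds, and finally the upper bounds.

### A.1 Cell Models

A *cell model of depth $r$* consists of a random variable $H$ with finitely many values and a vector $Z=(Z_1,\dots,Z_r)$. The variable $H$ determines two forecasts $U,V$ and a law $P_H$ on a finite set of outcomes. Given $H$, the $Z_i$ are independent with law $P_H$. The forecast $U$ will be the better one.

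Except in the proof of Theorem 4, we take $U,V\in[-2,2]^d$ and
$$P_H(z)=2^{-d}(1+\langle z,G\rangle),\qquad z\in\{-1,1\}^d.\tag3$$
Here $G$ is determined by $H$ and has $\ell_1$ norm at most 1. The mean of (3) is $G$.

Call the model **$\kappa$-blind** if $(U,V,Z)$ can be coupled with a finitely valued variable $W$ so that, given $(W,Z)=(w,z)$:

- the law of $(U,V)$ is carried by a finite square $T_w\times T_w$, on which it is proportional to a function with values in $[1-\kappa,1+\kappa]$;
- $U$ and $V$ have the same law.

An *ideal experiment* uses finitely many independent copies of a cell model, indexed by cells $c$. The tables $(U_c)$ and $(V_c)$ serve as the two modules. The record is a function of the outcome vectors of the cells and of randomness independent of the cells.

**Lemma 1** *Let the model be $\kappa$-blind with $\kappa\le1/10$, and let a fair coin decide which table is module 1. For every integer $m\ge2$, every modular rule selects the module $V$ in an ideal experiment with probability at least*
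$$\frac12-\frac1{2m}-\kappa\sqrt{5\ln m}.\tag4$$
*The same bound holds for the rules of Section 7.2 with $m$ messages.*

**Proof:** Condition on the variables $W,Z$ of all cells, on the additional randomness, and on $\omega$. The record is now fixed. The pairs $(U_c,V_c)$ are independent, and the two tables have a common law $\mu$. Fix either result of the coin and call the modules $F^1,F^2$.

We use a strong data processing argument of the kind introduced by Ahlswede & Gács (1976). Consider one cell, and put $\tau=|T_w|$ and $R=(1+\kappa)/(1-\kappa)$. The entries of the transition matrix $\Pi$ from $F^1_c$ to $F^2_c$ lie in $[1/(R\tau),R/\tau]$. Hence any two laws $P,P'$ on $T_w$ satisfy
$$|P'\Pi(v)-P\Pi(v)|\le TV(P',P)\,\frac{R-1/R}{\tau},\qquad P\Pi(v)\ge\frac1{R\tau}.$$
We have $R(R-1/R)^2=16\kappa^2/((1+\kappa)(1-\kappa)^3)\le20\kappa^2$. Bounding the Kullback–Leibler divergence by $\chi^2$ and applying Pinsker's inequality gives
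$$KL(P'\Pi\,\|\,P\Pi)\le20\kappa^2\,TV(P',P)^2\le10\kappa^2\,KL(P'\|P).\tag5$$

Let $A$ be a function of $F^1$ with at most $m$ values. The chain rule for mutual information, independence of the cells, data processing and (5) give
$$I(A;F^2)=\sum_cI(A,F^2_{<c};F^2_c)\le\sum_cI(A,F^1_{<c};F^2_c)\le10\kappa^2\sum_cI(A,F^1_{<c};F^1_c).$$
The last sum equals $I(A;F^1)\le\ln m$. So the law of $(A,F^2)$ is within total variation $\kappa\sqrt{5\ln m}$ of the product of its marginals. That product is the same for both results of the coin. This proves the claim for rules with $m$ messages.

For a modular rule, let $\mathcal B(f)$ be the set of tables which, as module 2, lose to the table $f$ as module 1. By (1), these sets are totally ordered by inclusion. Divide $[0,1]$ into $m$ equal intervals, and let $A$ name the interval containing $\mu(\mathcal B(F^1))$. For each value $a$ of $A$, let $\mathcal B_a^-$ and $\mathcal B_a^+$ be the smallest and largest of the corresponding sets. Then $\mu(\mathcal B_a^+\setminus\mathcal B_a^-)\le1/m$.

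If $V$ is module 1, it is selected whenever $F^2\in\mathcal B_A^-$. If $V$ is module 2, it is selected whenever $F^2\notin\mathcal B_A^+$. Under the product law, the probabilities of these two events sum to at least $1-1/m$. Averaging over the coin and the conditioning gives (4). •

The *nominal misfit* of $U$ is $(E\|U-G\|^p)^{1/p}$ for point forecasts and $E\,TV(U,P_H)$ for probability forecasts. That of $V$ is defined in the same way.

**Lemma 2** *Fix a cell model of depth $r$ and $0<\theta<r/(r+1)$. For $n\le2^{\theta N}$ there is an ideal experiment with the following property. If a rule selects $V$ in it with probability $\pi$, with the positions of the tables fixed or decided by a coin, then there is a test problem of order $N$ on which, with probability at least $\pi-o(1)$, the rule selects $V$ and both misfits are within $o(1)$ of their nominal values. Here $o(1)\to0$ as $n\to\infty$, uniformly in $N$ and in the rule.*

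**Proof:** Take $2^N$ cells with independent variables $H_c$. Let $b_t\in\{0,1\}$ be independent fair bits, and let the cell visited at time $t$ be $c_t=(b_{t-1},\dots,b_{t-N})$. Draw $z_t$ from $P_{H_{c_t}}$, conditionally independently over $t$.

For point forecasts, put $y_t=(\frac12+b_t)z_t$. Then $c_t$ is a function of the last $N$ observations and $g_t=G_{c_t}$. The modules predict $U_{c_t}$ and $V_{c_t}$. For probability forecasts, put $y_t=(b_t,z_t)$ and let both modules forecast $b_t$ as an independent fair bit.

For fixed $(H_c)$ the source is Markov of order $N$. It is a function of a finite window of an i.i.d. sequence, so it is stationary and ergodic.

Any two windows at distinct times coincide with probability $2^{-N}$, even if they overlap. The record involves $n'=n+N$ visits. If a cell is visited more than $r$ times, then two overlapping windows coincide, or $r+1$ disjoint windows coincide. The probability of this is at most
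$$n'N2^{-N}+(n')^{r+1}2^{-rN}=o(1).$$
Define the ideal experiment by using the $i$-th stored outcome of a cell at its $i$-th visit, and a fixed outcome after $r$ visits. The two experiments can be coupled to agree outside the event just estimated.

For any function $\phi$, the average $\frac1n\sum_t\phi(H_{c_t})$ has mean $E\phi(H)$ and variance at most $(1/n+2^{-N})\,\mathrm{Var}\,\phi(H)$. So the misfits converge in probability to their nominal values. The required event thus has probability at least $\pi-o(1)$ on average over $(H_c)$ and the positions. Some fixed choice of these attains at least the average. •

The next lemma turns an equality of second moments into a blind model. Matching moments is a familiar device in lower bounds for estimation (Valiant & Valiant, 2011). Here they are matched separately at each value of the forecast. We write $s^+$ and $s^-$ for positive and negative parts.

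**Lemma 3** *Let $p\in\{1,2\}$. Suppose that $s:\mathbb Z^d\to\mathbb R$ is even and finitely supported, and that*
$$\sum_xs_x\,xx^{\top}=0,\qquad\sum_xs_x^+\|x\|^p>C^p\sum_xs_x^-\|x\|^p.\tag6$$
*Then for every $r\ge1$ and $\kappa>0$ there is a $\kappa$-blind cell model of depth $r$ with $E\|V-G\|^p>C^pE\|U-G\|^p$.*

**Proof:** We construct a finite measure on triples $(U,V,G)$, and normalize and rescale it at the end. Implied constants may depend on $s,r,d$ and the norm.

*Step 1: an approximately balanced measure.* Let $\Lambda$ be a large integer, and let $\rho$ be the convolution of two uniform laws on $\{1,\dots,\Lambda\}^d$. The first differences $\nabla_i\rho$ have $\ell_1$ norm $O(\Lambda^{-1})$, and the second differences have $\ell_1$ norm $O(\Lambda^{-2})$. Hence, for fixed $x$,
$$\|\rho(\cdot+x)-\rho\|_{\ell_1}=O(\Lambda^{-1}),\qquad\Big\|\rho(\cdot+x)-\rho-\sum_ix_i\nabla_i\rho\Big\|_{\ell_1}=O(\Lambda^{-2}).\tag7$$

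For $\xi,x\in\mathbb Z^d$, put mass $\rho(\xi)|s_x|$ on the triple with
$$U=\xi+x,\qquad V=\xi-x,\qquad G=U\ \text{ if }s_x>0,\qquad G=V\ \text{ if }s_x<0.$$
Since $s$ is even, the marginal of $(U,V)$ is symmetric. The integrals of $\|V-G\|^p$ and $\|U-G\|^p$ are $2^p\sum s_x^+\|x\|^p$ and $2^p\sum s_x^-\|x\|^p$. They satisfy the desired inequality with a margin independent of $\Lambda$.

For $a\in\mathbb Z^d$ and a multi-index $\alpha$, define the defect
$$e_\alpha(a)\doteq\int(G-a)^\alpha\,\big(1_{\{U=a\}}-1_{\{V=a\}}\big).$$
Symmetry gives $e_0=0$. For $|\alpha|\ge1$, the event $U=a$ contributes $\sum_xs_x^-(-2x)^\alpha\rho(a-x)$, and the event $V=a$ contributes $-\sum_xs_x^+(2x)^\alpha\rho(a+x)$. Replacing $x$ by $-x$ in the first sum, we obtain
$$e_\alpha(a)=-\sum_xs_x(2x)^\alpha\rho(a+x).$$
The moments of $s$ of orders one and two vanish. By (7), $\sum_a|e_\alpha(a)|$ is therefore $O(\Lambda^{-2})$ for $|\alpha|=1$, $O(\Lambda^{-1})$ for $|\alpha|=2$, and $O(1)$ for higher orders. Thus
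$$\sum_a|e_\alpha(a)|\,\Lambda^{-|\alpha|}=O(\Lambda^{-3})\qquad\text{for }1\le|\alpha|\le r.\tag8$$

*Step 2: removing the defects.* The monomials of degree at most $r$ are linearly independent on $\{0,\dots,r\}^d$. So there are signed measures $\sigma^\alpha$ on this grid with $\int x^{\alpha'}d\sigma^\alpha=1_{\{\alpha'=\alpha\}}$ for all $|\alpha'|\le r$. Let $\sigma_\Lambda^\alpha$ be the image of $\sigma^\alpha$ under $x\mapsto\Lambda x$, and put
$$\sigma_a\doteq\sum_{1\le|\alpha|\le r}e_\alpha(a)\,\Lambda^{-|\alpha|}\,\sigma^\alpha_\Lambda .$$
This signed measure has total mass zero and moments $e_\alpha(a)$.

For each $a\ne0$, add triples $(a,0,a+x)$ with weights $\sigma_a^-(x)$, and triples $(0,a,a+x)$ with weights $\sigma_a^+(x)$. The marginal of $(U,V)$ remains symmetric, and all defects at $a$ of order at most $r$ are cancelled. Consequently
$$\int\Phi(G)\,1_{\{U=a\}}=\int\Phi(G)\,1_{\{V=a\}}\quad\text{for every polynomial }\Phi\text{ of degree at most }r.\tag9$$
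Equation (9) also holds at $a=0$, because its two sides have the same sum over all $a$.

By (8), the added mass is $O(\Lambda^{-3})$, and it lies on points of norm $O(\Lambda)$. So the two misfit integrals change by $O(\Lambda^{p-3})$. Fix $\Lambda$ large enough to preserve the strict inequality.

*Step 3: a mixture of squares.* For each unordered pair $u\ne v$, add the mass of the ordered pair $(u,v)$ to each of the triples $(u,u,u)$ and $(v,v,v)$. This changes neither misfit integral. Let $T_0$ be the set of all values of $U$ and $V$. Add a positive multiple of the uniform measure on $T_0\times T_0\times\{0\}$, small enough to preserve the strict inequality.

Both additions are invariant under exchanging $U$ and $V$, so (9) still holds. After normalization, the law $\nu$ of $(U,V)$ is a mixture of uniform laws on squares $T_w\times T_w$, with positive weights $\pi_w$. The square with index $w=0$ contains all the others.

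*Step 4: rescaling.* For small $\lambda>0$, take the cell model (3) with $H=(\lambda U,\lambda V,\lambda G)$. In terms of the unscaled variables, put
$$\psi_z(u,v)\doteq E\Big(\prod_{i=1}^r(1+\lambda\langle z_i,G\rangle)\ \Big|\ U=u,\,V=v\Big).$$
The law of $(U,V,Z)$ is $2^{-dr}\nu\psi_z$, and $\psi_z\to1$ as $\lambda\to0$. Let $\psi_z^{\rm s}$ and $\psi_z^{\rm a}$ be the symmetric and antisymmetric parts of $\psi_z$. For $(u,v)\in T_w\times T_w$, assign to $(w,u,v,z)$ the probability
$$2^{-dr}\Big(\frac{\pi_w}{|T_w|^2}\,\psi_z^{\rm s}(u,v)+1_{\{w=0\}}\,\nu(u,v)\,\psi_z^{\rm a}(u,v)\Big).$$
Summing over $w$ recovers the law of $(U,V,Z)$. For small $\lambda$, the bracket is positive and equals $\pi_w|T_w|^{-2}$ times a number in $[1-\kappa,1+\kappa]$.

The first term of the bracket is symmetric. Since $\nu$ is symmetric, $\nu\psi_z^{\rm a}$ is the antisymmetric part of $\nu\psi_z$. By (9), its row and column sums vanish. Hence $U$ and $V$ have the same law given $(W,Z)$, and the model is $\kappa$-blind. Rescaling multiplies both misfit integrals by $\lambda^p$. •

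### A.2 Lower Bounds

Given $\delta$, fix $m$ and then $\kappa\le1/10$ so that (4) is at least $1/2-\delta/2$.

**Proof of Theorem 1(b):** We use the dual description of $\beta$, which goes back to Lindenstrauss & Pełczyński (1968) and Kwapień (1972). Consider the following linear inequalities in an unknown symmetric matrix $\Gamma$:
$$\|x\|^2\le x^\top\Gamma x\le C^2\|x\|^2,\qquad x\in\mathbb Z^d.$$
A solution would satisfy them on all of $\mathbb R^d$, by homogeneity and continuity, and would give $\beta\le C$. So there is no solution. The inequalities for the coordinate vectors and their pairwise sums confine $\Gamma$ to a compact set. Hence some finite subsystem has no solution.

By Farkas' lemma, there are finitely supported weights $a_x,a'_x\ge0$ with
$$\sum_x(a_x-a_x')\,xx^\top=0,\qquad\sum_xa_x\|x\|^2>C^2\sum_xa'_x\|x\|^2.$$
Average the weights at $x$ and $-x$, and then subtract $\min(a_x,a_x')$ from both weights. Since $C\ge1$, both relations persist. So $s=a-a'$ satisfies (6) with $p=2$.

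Choose $r$ with $r/(r+1)>1-\delta$ and apply Lemma 3. Put
$$\eta\doteq\tfrac12\Big((E\|V-G\|^2)^{1/2}-C\,(E\|U-G\|^2)^{1/2}\Big)>0.$$
Lemma 1, and Lemma 2 with $\theta=1-\delta$, complete the proof. •

**Proof of Theorem 2(b):** We need a blind model with explicit constants. Let $L\ge2$ be a power of two and put $\lambda=\kappa/(3L)$. Let $B=L$ if $p<2$, and $B=-3L/2$ if $p>2$. The variable $W$ ranges over two kinds of subsets of $\{0,\dots,L\}$.

- *Triangles.* For each dyadic interval $[x,x+\ell]\subset[0,L]$ with $\ell\ge2$, take the set $\{x,x+\ell/2,x+\ell\}$ and give weight 1 to each of its nine ordered pairs. Let $\chi$ be the antisymmetric function equal to 1 on $(x+\ell/2,x)$, $(x+\ell,x+\ell/2)$ and $(x,x+\ell)$. Put $h_W(u,v)=(u+v)/2+(B+\ell)\chi(u,v)$.
- *Pairs.* For $0\le x<L$, take the set $\{x,x+1\}$ and give weight $2L+3$ to each of its four ordered pairs. Put $h_W(u,v)=(u+v)/2$.

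The total weight is $8L^2+21L-9$, which lies between $8L^2$ and $20L^2$. Draw $(W,u,v)$ in proportion to the weights, and then draw $Z\in\{-1,1\}$ with mean $\lambda h_W(u,v)$. Put
$$H=(u,v),\qquad U=\lambda u,\qquad V=\lambda v,\qquad G=\lambda E(h_W\mid u,v).$$
We have $|\lambda h_W|\le\kappa$, and $\chi$ has zero row and column sums. So this model of depth 1 is $\kappa$-blind.

If $u=v$ then $G=U=V$. Otherwise $u$ and $v$ are the endpoints of a dyadic interval, of length $\ell$ say. The quantity $G/\lambda-(u+v)/2$ is antisymmetric, and for $u>v$ it equals
$$\frac{B+2}{2L+4}\quad(\ell=1),\qquad\frac{(B+2\ell)-(B+\ell)}2=\frac\ell2\quad(1<\ell<L),\qquad-(B+L)\quad(\ell=L).$$
In the middle case we used that the pair belongs to exactly two triangles, its own and that of its parent interval. In that case $G=U$. The event $\ell=1$ has probability at least $1/5$. The event $\ell=L$ has probability between $1/(10L^2)$ and $1/(4L^2)$. Let $\varepsilon_0$ and $\Delta_0$ be the nominal misfits of $U$ and $V$.

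For $p<2$ we also have $G=U$ when $\ell=1$, and there $|V-G|=\lambda$. When $\ell=L$ we have $|U-G|=5\kappa/6$. Hence
$$\varepsilon_0\le\tfrac12\kappa L^{-2/p},\qquad\Delta_0\ge\frac{\kappa}{15L}.$$

For $p>2$ we also have $G=U$ when $\ell=L$, and there $|V-G|=\kappa/3$. When $\ell=1$ we have $|U-G|\le5\lambda/4$. Hence
$$\varepsilon_0\le\frac{\kappa}{2L},\qquad\Delta_0\ge\tfrac1{10}\kappa L^{-2/p}.$$

Given $\varepsilon<\kappa$, let $L$ be the least power of two that is at least $(\kappa/\varepsilon)^{p/2}$ in the first case, or at least $\kappa/\varepsilon$ in the second. In both cases
$$\varepsilon_0\le\frac\varepsilon2,\qquad\Delta_0\ge\frac{\kappa}{30}\Big(\frac\varepsilon\kappa\Big)^\gamma.\tag{10}$$
Lemma 1, and Lemma 2 with $\theta=1/3$, give the claim with $c=\kappa/60$. •

**Proof of Theorem 3:** Take a scalar cell model of depth $r$ and $J=\lfloor M/2\rfloor$ independent cells. On the letters $(c,z)$, $z=\pm1$, put $Q(c,z)=(1+zG_c)/(2J)$. Define $P^U$ and $P^V$ in the same way from the two tables. By the law of large numbers,
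$$TV(P^U,Q)=\frac1{2J}\sum_c|U_c-G_c|\to\tfrac12E|U-G|$$
in probability as $M\to\infty$, and likewise for $V$.

Each observation visits a uniformly chosen cell. The probability that some cell is visited more than $r$ times is at most $n^{r+1}J^{-r}$. When this tends to zero, we can couple with an ideal experiment and fix the tables by averaging, as in Lemma 2. Lemma 1 then applies.

For (a), take an integer $L>C$ and put $s_{\pm1}=L^2$, $s_{\pm L}=-1$ and $s_x=0$ otherwise. This satisfies (6) with $p=1$. Use Lemma 3 with $r/(r+1)>1-\delta$, and put $\eta=\frac14(E|V-G|-C\,E|U-G|)$. For (b), use the model of (10) with $p=1$, and take $r=1$ and $c=\kappa/60$. •

**Proof of Theorem 4(b):** The argument is a Condorcet cycle. Put
$$q=\lfloor\log_2M\rfloor-1,\qquad s=\lceil2/(\varepsilon q)\rceil,\qquad a=(2s)^{-1/2}.$$
Then $q\ge\frac13\log_2M$ and $s\le3/(\varepsilon q)$, so $a\ge\sqrt{\varepsilon\log_2M/18}$.

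Let $Z$ be uniform on $\{-1,1\}^q$. Reveal information about its bits one bit at a time. For each bit, first reveal $s-1$ independent noisy copies, each correct with probability $(1+a)/2$, and then reveal the bit itself. Let $F_i$ be the conditional law of $Z$ after $i$ signals, $0\le i\le qs$.

Suppose that the current bit has conditional mean $\zeta$, and that a noisy copy changes this to $\zeta'$. Bayes' rule gives $\zeta'=(\zeta\pm a)/(1\pm a\zeta)$ with probabilities $(1\pm a\zeta)/2$. Hence
$$E(|\zeta'-\zeta|\mid\zeta)=a(1-\zeta^2),\qquad E((\zeta'-\zeta)^2\mid\zeta)\le a^2.$$
The means form a martingale starting at zero, so $E\zeta^2\le sa^2=1/2$ before every signal. Revealing the bit itself gives $E(|\zeta'-\zeta|\mid\zeta)=1-\zeta^2$. Since $TV(F_{i+1},F_i)=|\zeta'-\zeta|/2$, we obtain $E\,TV(F_{i+1},F_i)\ge a/4$ for every $i<qs$.

Let $L$ be the largest even integer not exceeding $qs+1$, so that $4\le2/\varepsilon\le L\le4/\varepsilon$. Give every cell its own $Z$, its own signals, and an independent uniform phase $\varphi$ modulo $L$. Form $L$ tables, where table $j$ has entry $F_{j+\varphi}$, with indices reduced to $\{0,\dots,L-1\}$. Use odd tables as module 1 and even tables as module 2. Generate one record from the outcomes, as in the ideal experiment of Lemma 2 with $r=1$. It uses $2^{q+1}\le M$ letters.

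For a given record and seed, credits and the tie rule define a strict order. So table $j+1$ cannot beat table $j$ for every $j$ modulo $L$. Consequently, for some fixed $j$, table $j$ beats table $j+1$ with probability at least $1/L\ge\varepsilon/4$.

For this $j$ put $U=F_{j+1+\varphi}$ and $V=F_{j+\varphi}$. Let $H$ consist of $\varphi$ and the signals up to the larger of the two reduced indices. This is a cell model of depth 1. It has $P_H=U$ unless $j+\varphi\equiv L-1$, an event of probability $1/L$. Therefore
$$E\,TV(U,P_H)\le\frac1L\le\frac\varepsilon2,\qquad E\,TV(V,P_H)\ge\frac34\cdot\frac a4>\frac1{25}\sqrt{\varepsilon\log_2M}.$$
There are finitely many choices of $j$, so Lemma 2 with $\theta=1/3$ completes the proof. •

### A.3 Upper Bounds

An average of $n$ martingale differences bounded by a constant has variance $O(1/n)$. For fixed $K$, Chebyshev's inequality therefore makes all the terms written $o(1)$ below tend to zero in probability, uniformly over sources, banks and $N$.

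**Proof of Theorems 1(a) and 2(a):** With the inner product of $|\cdot|$,
$$|y_t-f_t^k|^2=|y_t-g_t|^2+|g_t-f_t^k|^2+2\langle y_t-g_t,\,g_t-f_t^k\rangle .$$
The first term does not depend on $k$, and the last is a bounded martingale difference. Hence the Gaussian credit satisfies
$$\frac1n\sum_t|g_t-\hat f_t|^2\le\min_k\frac1n\sum_t|g_t-f_t^k|^2+o(1).$$
With (2), this gives $D_2(\hat f)\le\beta D_2^*+o(1)$.

In the scalar case $\beta=1$ and $|f_t-g_t|\le4$. For $p<2$ use $D_p\le D_2\le4^{1-p/2}D_p^{p/2}$. For $p>2$ use $D_2\le D_p\le4^{1-2/p}D_2^{2/p}$. •

**Proof of Theorem 4(a):** Define $\tilde g_t$ in the same way as $\tilde f_t$. The $t$-th increment of the credit is bounded and has conditional mean $\sum_i\tilde g_t(i)\ln\tilde f_t(i)$. For two modules $f,f'$ we have $|\ln(\tilde f_t/\tilde f'_t)|\le\ln(M+1)$. By Pinsker's inequality,
$$\sum_i\tilde g_t\ln\frac{\tilde f_t}{\tilde f_t'}=KL(\tilde f_t\|\tilde f'_t)+\sum_i(\tilde g_t-\tilde f_t)\ln\frac{\tilde f_t}{\tilde f'_t}\ge\tfrac12TV(f_t,f_t')^2-TV(g_t,f_t)\ln(M+1).$$
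Take for $f$ the best module and for $f'$ the selected one, whose credit is at least that of $f$. Averaging over $t$ gives
$$\frac1n\sum_tTV(f_t,f'_t)^2\le2D^*\ln(M+1)+o(1).$$
Jensen's inequality and the triangle inequality give the claim. •

**Proof of Theorem 5:** Let $k$ index the best module and $l$ the selected one. Replace $y_t$ by $g_t$ in $R_{ki}$. The error is $o(1)$, because $D_{ki}^{\,p-1}\ge n^{-1/4}$ whenever $R_{ki}$ is not set to zero. Hölder's inequality then gives $\max_iR_{ki}\le D_p^*+o(1)$.

Either $D_{kl}<n^{-1/(4p)}$, or
$$D_{kl}=R_{kl}+R_{lk}\le2\max_iR_{ki}\le2D_p^*+o(1).$$
In both cases $D_p(f^l)\le D_p^*+D_{kl}\le3D_p^*+o(1)$. •
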